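\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\Kn}{\mathbf{K}}
\newcommand{\An}{\mathbf{A}}
\newcommand{\Dn}{\mathbf{D}}
\newcommand{\In}{\mathbf{I}}
\newcommand{\Rn}{\mathbf{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cv}{\mathrm{CV}_{loo}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}
\newcommand{\stat}{\mathrm{stat}}
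\newcommand{\num}{\mathrm{num}}

\title{For interpolating kernel machines, stability to noise\\ is equivalent to conditioning in the bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We compare the statistical and the numerical stability of kernel least squares, for arbitrary kernels and input distributions. Four quantities agree up to absolute constants at every sample size. They are the noise term in the $\cv$ stability of nearly interpolating solutions, the conditioning of the bulk of the kernel matrix (both after the best rescaling of the kernel), an effective rank functional, and the overlap $\omega_n$ between the subspaces spanned by two independent samples. It follows that some rescaling of a kernel fits noise harmlessly if and only if independent samples span asymptotically orthogonal subspaces. For the exact minimum norm interpolant, the variance $\omega_n/(1-\omega_n)$ predicted by Gaussian models is a lower bound for every kernel, up to a factor $4$ and a finite sample correction.
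\end{abstract}

\section{Introduction}\label{sec:intro}

An algorithm can be stable in two senses. It is statistically stable if removing a training point has little effect on its predictions, a property that governs generalization \cite{BE,MNPR}. It is numerically stable if the equations it solves are well conditioned. Rangamani, Rosasco and Poggio \cite{RRP} proposed that the two are linked for interpolating kernel machines. They bounded the leave-one-out ($\cv$) stability of the minimum norm interpolant using the condition number of the kernel matrix. Their bound goes in one direction only, and turning it into a prediction about test error requires a random matrix model for the data.

Such models also underlie the sharp theory of interpolation. For features with independent sub-Gaussian coordinates, Bartlett, Long, Lugosi and Tsigler \cite{BLLT} showed that the cost of fitting noise is determined by effective ranks of the covariance. The coordinates of a kernel feature map are typically far from independent. In this paper we ask what determines this cost when nothing is assumed about the features, and whether it is a matter of conditioning.

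\paragraph*{Our Contributions:}
\begin{itemize}
\item We prove that statistical and numerical stability are equivalent, up to absolute constants, for every kernel, distribution and sample size. The relevant condition number ignores a few extreme eigenvalues and is taken after diagonal scaling.
\item We show that both are equivalent to the overlap of two independent sample spans, and to a normalized form of the effective rank functional of \cite{BLLT}. This gives a necessary and sufficient condition for a kernel, suitably rescaled, to fit noise harmlessly in the ridgeless limit. It needs no independence, moment, smoothness or symmetry assumption.
\item For the exact minimum norm interpolant with the given kernel, we bound the variance from both sides by the overlap. The lower bound has the form of the Gaussian prediction, including its double descent peak. The upper bound matches it, in probability, when the kernel matrix is well conditioned apart from its top eigenvalues.
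\end{itemize}

\paragraph*{Organization:}
Section \ref{sec:setting} fixes the setting and Section \ref{sec:measures} defines the four quantities. Section \ref{sec:main} states the results and proves the equivalence. Section \ref{sec:related} compares them with earlier work, and Section \ref{sec:conc} concludes. The appendices treat the exact interpolant and give examples.

\section{Statistical Learning and Kernel Least Squares}\label{sec:setting}

Let $S=(z_i)_{i=1}^n=(x_i,y_i)_{i=1}^n$ be an i.i.d.\ sample, and let $S_i$ be $S$ without $z_i$. The inputs have law $\mu$ on a measurable space $X$. Given $x$, the label has mean $f^*(x)$ and variance $\sigma^2$. The loss is $V(f,z)=(y-f(x))^2$. The kernel is $K(x,x')=\scal{\Phi(x)}{\Phi(x')}$, where $\Phi$ is a measurable map into a separable real Hilbert space $\hh$. This is our only standing assumption on $K$ and $\mu$.

For matrices and operators, $\nor\cdot$ is the operator norm, $\nor\cdot_F$ is the Hilbert--Schmidt norm, and $s_1\ge s_2\ge\cdots$ are the singular values. The letters $c,C$ denote positive absolute constants.

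\subsection{Interpolating and Nearly Interpolating Solutions}

Let $\Kn$ be the kernel matrix of $S$. Call $\lambda\ge0$ \emph{admissible} if $\Kn+\lambda\In$ is almost surely invertible, and put
\[
\An=(\Kn+\lambda\In)^{-1},\qquad f_S=\sum_{i=1}^n(\An\y)_iK(x_i,\cdot).
\]
For $\lambda=0$ this is the minimum norm interpolant. The solution $f_{S_i}$ uses the same $\lambda$. Define
\begin{equation}\label{eq:tv}
t_i=\lambda\An_{ii}\in[0,1],\qquad v_i=\sum_{j\ne i}\frac{\An_{ij}^2}{\An_{ii}^2}.
\end{equation}
The next lemma, which is the classical leave-one-out formula, explains these numbers.

\begin{lemma}[$\cv$ Stability \& Noise]\label{lem:loo}
For all labels, $V(f_S,z_i)=t_i^2\,V(f_{S_i},z_i)$. Conditionally on the inputs, $f_{S_i}(x_i)$ has variance $\sigma^2v_i$. If $b_i$ is its conditional bias, then
\[
\E\big[V(f_{S_i},z_i)-V(f_S,z_i)\mid x_1,\dots,x_n\big]=(1-t_i^2)\,(\sigma^2+b_i^2+\sigma^2v_i).
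\]
\end{lemma}

\begin{proof}
Block inversion gives $f_{S_i}(x_i)=-\sum_{j\ne i}\An_{ij}y_j/\An_{ii}$. So the leave-one-out residual is $(\An\y)_i/\An_{ii}$, while the training residual is $\lambda(\An\y)_i$. The labels are independent given the inputs.
\end{proof}

Thus $t_i$ measures how accurately $z_i$ is interpolated. The $\cv$ stability of an interpolant is never below $\sigma^2$, and $\sigma^2v_i$ is what fitting the noise adds to it. Since $x_i$ is independent of $S_i$, this is also the variance at a fresh test point.

\begin{remark}[The bias]\label{rem:bias}
Our subject is $v_i$. In a well specified problem it is the only obstacle to consistency. Indeed, let $\lambda=0$, $K(x,x)\le\kappa$ and $f^*=\scal{w}{\Phi(\cdot)}$. The error of noiseless interpolation on $S$ has norm at most $\nor w$ and vanishes on $S$. Its squared $L^2(\mu)$ norm is therefore at most $\nor w^2\nor{\Sigma-\hat\Sigma}_F$, where $\Sigma=\E\,\Phi\otimes\Phi$ and $\hat\Sigma$ is its empirical version. The mean of this bound is at most $\kappa\nor w^2/\sqrt n$.
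\end{remark}

\section{Four Measures of Stability}\label{sec:measures}

A \emph{rescaling} of $K$ is a kernel $K_r(x,x')=r(x)K(x,x')r(x')$ with $r:X\to(0,\infty)$ measurable. It is the statistical counterpart of the diagonal scaling of a linear system \cite{vdS}. We write $\Kn_r$ for its kernel matrix.

\paragraph{Statistical stability.}
Fix an interpolation accuracy $0<\varepsilon\le1/2$. We charge each point its variance, capped at one, and we charge one if the point is not fitted:
\begin{equation}\label{eq:cost}
c_i=\begin{cases}\min\{1,v_i\}&\text{if }t_i\le\varepsilon,\\ 1&\text{otherwise,}\end{cases}
\qquad\qquad
\stat_n(\varepsilon)=\inf_{r,\lambda}\ \E\,\frac1n\sum_{i=1}^nc_i .
\end{equation}
Here $t_i,v_i$ are computed from $K_r$ and an admissible $\lambda$, and neither $r$ nor $\lambda$ depends on the sample.

\paragraph{Numerical stability.}
For a positive semidefinite $n\times n$ matrix and $1\le j\le n/2$, let $\cond_j=s_j/s_{n+1-j}$, read as $\infty$ if the denominator vanishes. So $\cond_1$ is the usual condition number, and $\cond_j$ ignores $j-1$ eigenvalues at each end. Put
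\[
\num_n=\E\,\inf_{\Dn}\frac1n\sum_{j\le n/2}\min\big\{1,(\cond_j(\Dn\Kn\Dn)-1)^2\big\}.
\]
Throughout, $\Dn$ ranges over positive diagonal matrices.

\paragraph{Effective rank.}
Let $U\subset\hh$ be a finite dimensional subspace and let $Q_U$ be the projection onto $U^\perp$. Let $B\subset X$ be a measurable set on which $Q_U\Phi\ne0$. Put $\theta=Q_U\Phi/\nor{Q_U\Phi}$ on $B$ and $\theta=0$ elsewhere. With $x,x'$ independent, define
\begin{equation}\label{eq:beta}
\beta_n=\inf_{U,B}\Big\{\frac{\dim U}{n}+\mu(B^c)+n\,\E\scal{\theta(x)}{\theta(x')}^2\Big\}.
\end{equation}
This is small when most features consist of a low dimensional part and a remainder whose direction is very spread out. Directly from the definition,
\begin{equation}\label{eq:doubling}
\beta_n\le\max\{n/m,\,m/n\}\,\beta_m .
\end{equation}

\paragraph{Overlap.}
Let $P$ be the projection onto the span of $\Phi(x_1),\dots,\Phi(x_n)$, let $P'$ be an independent copy, and let $M=\E P$. Define
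\begin{equation}\label{eq:omega}
\omega_n=1-\frac{\E\nor{P-P'}_F^2}{2n}=\frac{n-\tr M+\tr M^2}{n}\in[0,1].
\end{equation}
The term $n-\tr M\geq 0$ is the expected corank of $\Kn$. If $\Kn$ is almost surely invertible, then $\omega_n=\E\tr(PP')/n$ is the mean squared cosine of the principal angles between the two spans.

None of the four quantities changes when the kernel is rescaled.

\begin{remark}[The overlap can be measured]
Replacing one input changes $\nor{P-P'}_F^2$ by at most $2$. By McDiarmid's inequality, $1-\nor{P-P'}_F^2/(2n)$ is within $u$ of $\omega_n$ with probability at least $1-2e^{-nu^2}$. This statistic is computed from the kernel matrix of $2n$ unlabeled points.
\end{remark}

\section{$\cv$ Stability and Conditioning}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that, for every kernel, every input distribution, every $n\ge2$ and every $0<\varepsilon\le1/2$,
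\[
c\,\omega_n\le\stat_n(\varepsilon)\le\frac{C}{\varepsilon^2}\,\omega_n,\qquad
c\,\omega_n\le\num_n\le C\omega_n,\qquad
c\,\omega_n\le\beta_n\le C\omega_n .
\]
\end{theorem}

Since the constants are absolute, the theorem applies when the dimension, the kernel and the distribution all change with $n$.

\begin{corollary}[When fitting noise is harmless]\label{cor:benign}
For any sequence of kernels and input distributions indexed by $n$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some rescalings $r_n$ and admissible $\lambda_n$, both $t_1\to0$ and $v_1\to0$ in probability.
\item[(ii)] For some $k_n=o(n)$ and some diagonal scalings, which may depend on the sample, $\cond_{k_n}(\Dn\Kn\Dn)\to1$ in probability.
\item[(iii)] $\beta_n\to0$.
\item[(iv)] $\omega_n\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The theorem gives (iii)$\Leftrightarrow$(iv). Statement (i) implies $\stat_n(1/2)\to0$, hence (iv). Given (iv), choose $\varepsilon_n\to0$ with $\omega_n/\varepsilon_n^2\to0$. Then $\stat_n(\varepsilon_n)\to0$, which gives (i). Finally, the terms $a_j$ of the sum defining $\num_n$ are nonincreasing, so $\frac kn a_k\le\frac1n\sum_ja_j\le\frac kn+a_k$. Hence (ii) is equivalent to $\num_n\to0$.
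\end{proof}

The second theorem concerns the given kernel, with no rescaling, and includes exact interpolation. In it $\Kn$, $\An$, $t=t_1$ and $v=v_1$ refer to a sample of $n+1$ points. Thus $\sigma^2v$ is the variance, at a test point, of the solution trained on $n$ points.

\begin{theorem}[The minimum norm solution]\label{thm:exact}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For every admissible $\lambda$,
$\ \E[t^2v]\le\E\big[(\An_{11}/\nor{\An})^2\,v\big]\le4\omega_n$.
\item[(b)] If $\Kn$ is almost surely invertible and $\lambda=0$, then
\begin{equation}\label{eq:lower}
\E\,v\ \ge\ \max\Big\{\omega_n,\ \frac14\cdot\frac{\omega_n}{1-\omega_n+3/n}\Big\}.
\end{equation}
\item[(c)] Under the assumptions of (b), for all $0\le k\le n$ and $L\ge1$,
\[
c\,\omega_n\ \le\ \E\min\{1,v\}\ \le\ 16L^2\omega_n+\frac{2k}{n+1}+\PP\big(s_{k+1}(\Kn)>L\,s_{n+1}(\Kn)\big).
\]
\end{enumerate}
\end{theorem}

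So the variance of the minimum norm interpolant cannot vanish, even in probability, unless $\omega_n\to0$. Its mean diverges if $\omega_n\to1$. If $s_{k+1}(\Kn)/s_{n+1}(\Kn)$ is bounded in probability for some $k=o(n)$, then $v\to0$ in probability exactly when $\omega_n\to0$. The proof is in Appendix \ref{app:exact}.

\begin{remark}[Homogeneous kernels]\label{rem:hom}
Suppose that $\E K(x,x)<\infty$, that $\Sigma$ has more than $n$ nonzero eigenvalues $\nu_j$, and that $\nor{\Pi\Phi(x)}$ is almost surely constant for each eigenprojection $\Pi$ of $\Sigma$. The last condition holds for dot product kernels on spheres and hypercubes, and for translation invariant kernels on tori, with uniform inputs. Define $\tau>0$ and $\gamma_n$ by
\[
\sum_j\frac{\nu_j}{\nu_j+\tau}=n,\qquad \gamma_n=\frac1n\sum_j\Big(\frac{\nu_j}{\nu_j+\tau}\Big)^2 .
\]
Then $\gamma_n/4\le\omega_n\le C\gamma_n$, and Theorem \ref{thm:main} and Corollary \ref{cor:benign} hold with $r$ fixed to $1$. See Appendix \ref{app:examples}.
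\end{remark}

\subsection{Key lemmas}

For an operator $Y$ of finite rank, put
\[
\tn Y=\sum_j\min\{1,s_j(Y)^2\}=\min_{Y_0}\big\{\rank Y_0+\nor{Y-Y_0}_F^2\big\}.
\]
The second equality is the Eckart--Young theorem. It implies
\begin{equation}\label{eq:rules}
\tn{Y+Y_0}\le\tn Y+\rank Y_0,\qquad \tn{WYW'}\le\max\{1,\nor W^2\nor{W'}^2\}\,\tn Y .
\end{equation}
In particular, passing to a submatrix does not increase $\tn\cdot$. We will also use that a matrix supported on $k$ rows and $k$ columns has rank at most $2k$. All our comparisons go through
\[
\Delta(\Kn)=\inf_{\Dn}\tn{\Dn\Kn\Dn-\In}.
\]

\begin{lemma}\label{lem:num}
For $n\ge2$, $\ \frac13\E\Delta(\Kn)\le n\cdot\num_n\le8\,\E\Delta(\Kn)$.
\end{lemma}

\begin{proof}
Fix $\Dn$, let $s_j$ be the eigenvalues of $\Dn\Kn\Dn$, and let $b=\sum_{j\le n/2}\min\{1,(\cond_j-1)^2\}$. Put $a=|s_j-1|$ and $a'=|s_{n+1-j}-1|$. If both are at most $1/2$, then $(\cond_j-1)^2\le8(a^2+a'^2)$. Otherwise $\min\{1,a^2\}+\min\{1,a'^2\}\ge1/4$. Summing over $j$ gives $b\le8\tn{\Dn\Kn\Dn-\In}$.

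Conversely, if $s_{\lceil n/2\rceil}=0$, then $b=\lfloor n/2\rfloor\ge n/3\ge\Delta(\Kn)/3$. If not, multiply $\Dn$ by a scalar so that $s_{\lceil n/2\rceil}=1$. This leaves $b$ unchanged. Now $\cond_j-1\ge\max\{a,a'\}$ for each $j$, so $\Delta(\Kn)\le2b$.
\end{proof}

The next lemma says that statistical stability forces good conditioning, sample by sample.

\begin{lemma}\label{lem:stat}
For any $r$, any $\lambda\ge0$ with $\Kn_r+\lambda\In$ invertible, and any $\varepsilon\le1/2$, we have $\Delta(\Kn)\le33\sum_ic_i$.
\end{lemma}

\begin{proof}
Let $J=\{i:c_i<1\}$ and $T=\sum_ic_i=|J^c|+\sum_{i\in J}v_i$. Let $\Dn=\operatorname{diag}(\An_{ii}^{1/2})$ and $\Rn=\Dn^{-1}\An\Dn^{-1}$. The matrix $\Rn$ has unit diagonal, and
\[
\sum_{i,j\in J,\ i\ne j}\Rn_{ij}^2\le\frac12\sum_{i,j\in J,\ i\ne j}\Big(\frac{\An_{ij}^2}{\An_{ii}^2}+\frac{\An_{ij}^2}{\An_{jj}^2}\Big)\le\sum_{i\in J}v_i .
\]
Hence $\tn{\Rn-\In}\le2T$. For $s>0$ we have $\min\{1,(s^{-1}-1)^2\}\le4\min\{1,(s-1)^2\}$, so $\tn{\Rn^{-1}-\In}\le8T$. Moreover
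\[
\Rn^{-1}-\In=\Dn\Kn_r\Dn-\operatorname{diag}(1-t_i).
\]
Let $\Dn'$ be diagonal, with entries $(1-t_i)^{-1/2}\le\sqrt2$ on $J$ and $1$ elsewhere. Then $\Dn'\operatorname{diag}(1-t_i)\Dn'-\In$ has rank at most $|J^c|\le T$. By \eqref{eq:rules}, $\tn{\Dn'\Dn\Kn_r\Dn\Dn'-\In}\le32T+T$.
\end{proof}

Good conditioning in turn forces two halves of the sample to span nearly orthogonal subspaces.

\begin{lemma}\label{lem:overlap}
If $1\le m\le n/2$, then $m\,\omega_m\le12\,\E\Delta(\Kn)$.
\end{lemma}

\begin{proof}
Fix $\Dn$ and let $\delta=\tn{\Dn\Kn\Dn-\In}$. Let $F,F':\R^m\to\hh$ have columns $\Dn_{ii}\Phi(x_i)$, for $i\le m$ and for $m<i\le2m$ respectively. Let $P,P'$ project onto their ranges, which do not depend on $\Dn$. Each of $\tn{F^*F-\In}$, $\tn{F'^*F'-\In}$ and $\tn{F^*F'}$ is at most $\delta$.

Let $P_1\preceq P$ be the spectral projection of $FF^*$ for $[1/2,\infty)$. Each eigenvalue of $F^*F$ below $1/2$ contributes at least $1/4$ to $\tn{F^*F-\In}$, so $m-\rank P_1\le4\delta$. Also $P_1=WF^*$ with $W=P_1(FF^*)^\dagger F$, and $\nor W^2\le2$. Define $P_1'$ and $W'$ in the same way. Since $P_1P_1'$ is a contraction,
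\[
\tr(P_1P_1')=\tn{P_1P_1'}=\tn{WF^*F'W'^*}\le4\delta .
\]
Furthermore $\tr(PP')\le\tr(P_1P_1')+\rank(P-P_1)+\rank(P'-P_1')$. Therefore
\begin{align*}
m-\tfrac12\nor{P-P'}_F^2&=\tfrac12(m-\rank P)+\tfrac12(m-\rank P')+\tr(PP')\\
&\le(m-\rank P_1)+(m-\rank P_1')+4\delta\le12\delta .
\end{align*}
Take the infimum over $\Dn$ and then the expectation.
\end{proof}

The central step recovers a fixed decomposition of the feature map from the overlap alone.

\begin{lemma}\label{lem:key}
For all $n\ge1$, $\ \beta_n\le308\,\omega_n$.
\end{lemma}

Such a decomposition gives both kinds of stability, which closes the circle.

\begin{lemma}\label{lem:suff}
We have $\E\Delta(\Kn)\le2n\beta_n$ and $\stat_n(\varepsilon)\le96\beta_n/\varepsilon^2$.
\end{lemma}

\begin{proof}
Fix $U,B$ and let $\beta$ be the value of the braces in \eqref{eq:beta}. Put $r=1/\nor{Q_U\Phi}$ on $B$ and $r=1$ elsewhere. Then $\Kn_r-\In$ is a sum of three matrices. The first is the Gram matrix of the components in $U$. The second is supported on the rows and columns with $x_i\notin B$. The third has zero diagonal and off-diagonal entries $\scal{\theta(x_i)}{\theta(x_j)}$. Hence
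\[
\E\tn{\Kn_r-\In}\le\dim U+2n\mu(B^c)+n^2\,\E\scal{\theta(x)}{\theta(x')}^2\le2n\beta ,
\]
which gives the first claim.

Now take $\lambda=\varepsilon/2$ and $a=1/(1+\lambda)\in[4/5,1]$. For $s\ge0$ we have $|(s+\lambda)^{-1}-a|\le\min\{1,|s-1|\}/\lambda$. So the squared row norms $e_i$ of $\An-a\In$ satisfy $\sum_ie_i\le\tn{\Kn_r-\In}/\lambda^2$. If $e_i\le0.09$, then $1/2\le\An_{ii}\le2$, so that $t_i\le\varepsilon$ and $v_i\le4e_i$. Otherwise $c_i\le1\le12e_i$. Thus $\E\sum_ic_i\le12\cdot2n\beta/\lambda^2=96n\beta/\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\delta_n=\E\Delta(\Kn)/n$ and $m=\lfloor n/2\rfloor\ge n/3$. By \eqref{eq:doubling} and Lemmas \ref{lem:key}, \ref{lem:overlap} and \ref{lem:suff},
\[
\beta_n\le3\beta_m\le924\,\omega_m\le924\cdot36\,\delta_n,\qquad \delta_n\le2\beta_n .
\]
The same facts, used at sizes $n$ and $2n$, give
\[
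\beta_n/308\le\omega_n\le24\,\delta_{2n}\le48\,\beta_{2n}\le96\,\beta_n .
\]
So $\omega_n$, $\beta_n$ and $\delta_n$ agree up to absolute constants. Lemma \ref{lem:num} adds $\num_n$ to this list. Lemmas \ref{lem:stat} and \ref{lem:suff} give $\delta_n/33\le\stat_n(\varepsilon)\le96\beta_n/\varepsilon^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

The subspace $U$ cannot be read from the covariance of $\Phi$, which can be changed at will by inputs that are almost never sampled. We find it after a change of geometry. Call $(G,\psi)$ a \emph{balanced pair} if $G$ is a boundedly invertible operator with $0\preceq G\preceq I$, each $\psi(x)$ is a positive multiple of $G^{1/2}\Phi(x)$, and
\begin{equation}\label{eq:balanced}
\nor{\psi(x)}\le1,\qquad n\,\E\,\psi\otimes\psi=Z:=I-G .
\end{equation}
Note that $\tr Z\le n$. Write $\gamma=\tr Z^2/n$. We first prove two inequalities for any balanced pair, and then construct a suitable pair.

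\paragraph{Step 1: the overlap controls $\gamma$.} We claim that
\begin{equation}\label{eq:step1}
\tr Z^2\le4\tr M^2,\qquad\text{and hence}\qquad\gamma\le4\omega_n .
\end{equation}
Let $\tilde P$ project onto the span of $\psi(x_1),\dots,\psi(x_n)$. Write $P=WW^*$, where $W$ is an isometry from $\R^{\rank P}$ into $\hh$. Then $\tilde P=G^{1/2}W(W^*GW)^{-1}W^*G^{1/2}$. Since $W^*G^2W\succeq(W^*GW)^2$,
\[
\tr(\tilde PG)=\tr\big((W^*GW)^{-1}W^*G^2W\big)\ge\tr(W^*GW)=\tr(PG).
\]
The two projections have the same rank, so $\tr(PZ)\ge\tr(\tilde PZ)$.

The operator $\Psi=\sum_i\psi(x_i)\otimes\psi(x_i)$ has the same range as $\tilde P$, and $s-s^2/4\le1$ for all $s$. Hence $\tilde P\succeq\Psi-\Psi^2/4$. By independence and \eqref{eq:balanced},
\[
\E\Psi=Z,\qquad \E\Psi^2=n\,\E\big[\nor\psi^2\,\psi\otimes\psi\big]+(1-\tfrac1n)Z^2\preceq2Z .
\]
So $\E\tilde P\succeq Z/2$, and $\tr(MZ)\ge\frac12\tr Z^2$. The Cauchy--Schwarz inequality gives \eqref{eq:step1}.

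\paragraph{Step 2: $\gamma$ controls the effective rank.} We claim that
\begin{equation}\label{eq:step2}
\beta_n\le76\gamma+\mu\big(\nor\psi^2<\tfrac12\big).
\end{equation}
Let $U$ be the span of the eigenvectors of $Z$ with eigenvalue above $1/2$. Put $Q=Q_U$ and $B=\{\nor{Q\psi}^2\ge1/4\}$. Then $\dim U\le4n\gamma$. Also $\E\nor{(I-Q)\psi}^2=\tr((I-Q)Z)/n\le2\gamma$, so Markov's inequality gives
\[
\mu(B^c)\le\mu\big(\nor\psi^2<\tfrac12\big)+8\gamma .
\]
The projection $Q$ commutes with $G$. So on $B$ the vector $Q\Phi$ is a positive multiple of $G^{-1/2}Q\psi$, which has norm at least $1/2$. It follows that
\[
\E\,\theta\otimes\theta\preceq4\,G^{-1/2}Q\,(\E\,\psi\otimes\psi)\,QG^{-1/2}=\frac4n\,QZ(I-Z)^{-1}Q\preceq\frac8n\,Z .
\]
The Hilbert--Schmidt norm is monotone on positive operators. Hence
\[
n\,\E\scal{\theta(x)}{\theta(x')}^2=n\,\nor{\E\,\theta\otimes\theta}_F^2\le64\gamma .
\]
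Adding the three bounds gives \eqref{eq:step2}.

\paragraph{Step 3: a balanced pair with few short vectors.}
Rescaling changes neither $\beta_n$ nor $\omega_n$, so we may assume $\nor{\Phi}\le1$. For $\eta>0$ and $G\succeq0$, put
\begin{equation}\label{eq:tyler}
\mathcal T_\eta(G)=\Big(I+n\,\E\,\frac{\Phi\otimes\Phi}{\eta+\scal{\Phi}{G\Phi}}\Big)^{-1}.
\end{equation}
This map is nondecreasing in $G$ and in $\eta$, and its values lie between $(1+n/\eta)^{-1}I$ and $I$. Its iterates, started at $I$, therefore decrease to a strong limit $G_\eta$, which is nondecreasing in $\eta$. By dominated convergence the expectation in \eqref{eq:tyler} converges in norm along the iteration, so $\mathcal T_\eta(G_\eta)=G_\eta$. Invert this identity and multiply on both sides by $G_\eta^{1/2}$. This shows that $G_\eta$ and
\[
\psi_\eta=\frac{G_\eta^{1/2}\Phi}{\sqrt{\eta+\scal\Phi{G_\eta\Phi}}}
\]
form a balanced pair.

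Let $G_0$ be the strong limit of $G_\eta$ as $\eta\downarrow0$, and let $N$ be its null space. For orthonormal $u_1,\dots,u_q\in N$, inequality \eqref{eq:step1} gives
\[
q=\lim_{\eta\downarrow0}\sum_{a=1}^q\scal{u_a}{(I-G_\eta)u_a}^2\le4\tr M^2 .
\]
So $\dim N\le4\tr M^2$. The sample features that lie in $N$ span at most $\dim N$ dimensions. Hence $\tr M=\E\rank P\le\dim N+n\mu(\Phi\notin N)$, and by \eqref{eq:omega}
\[
\mu(\Phi\in N)\le\frac{n-\tr M+4\tr M^2}{n}\le4\omega_n .
\]
If $\Phi(x)\notin N$, then $\scal\Phi{G_\eta\Phi}\ge\scal\Phi{G_0\Phi}>0$ at $x$, and so $\nor{\psi_\eta(x)}\to1$. Therefore
\[
\limsup_{\eta\downarrow0}\mu\big(\nor{\psi_\eta}^2<\tfrac12\big)\le4\omega_n .
\]
Together with \eqref{eq:step1} and \eqref{eq:step2}, this gives $\beta_n\le304\omega_n+4\omega_n$, which proves Lemma \ref{lem:key}. \qed

\section{Remarks and Related Work}\label{sec:related}

The bound of \cite{RRP} contains the factor $\nor{\Kn^{1/2}}\nor{\Kn^\dagger}\cond_1(\Kn)\nor\y$. One large eigenvalue is enough to inflate it, so it has no converse. Theorem \ref{thm:main} shows that the proposed link becomes an equivalence when conditioning is measured in the bulk. Condition numbers also enter the analyses of Tsigler and Bartlett \cite{TB}, who assume that the Gram matrix of the trailing principal components is well conditioned, and of Cheng, Lucchi, Kratsios and Belius \cite{CLKB}, who work with sub-Gaussian designs. A different relation, between small approximation error and large condition number, is classical in scattered data approximation \cite{Schaback}.

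The closest result to ours is that of \cite{BLLT}. For independent sub-Gaussian coordinates, the variance is of order $k/n+n/R_k$ at a suitable $k$ whenever it is small, where $R_k=(\sum_{j>k}\nu_j)^2/\sum_{j>k}\nu_j^2$. The functional $\beta_n$ is modeled on this expression. The braces in \eqref{eq:beta} equal it when $U$ is the leading $k$-dimensional eigenspace of $\Sigma$, $B=X$, and $\nor{Q_U\Phi}$ is constant. The explanation of benign overfitting by a simple part plus a spiky part is developed in \cite{BMR}, and Haas, Holzm\"uller, von Luxburg and Steinwart \cite{HHLS} use it to design consistent interpolating kernels in fixed dimension. Barzilai and Shamir \cite{BS} obtain upper bounds under much weaker conditions on the eigenfunctions, and recent work treats other norms \cite{ALSS,BS2}. Inconsistency is known for several families of kernels \cite{RZ,BBP,HHLS}, and \cite{HHLS} also contains a general spectral lower bound on the variance. We know of no earlier two-sided criterion that holds for all kernels and distributions.

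For Gaussian-like features the variance is predicted to be $\sigma^2g/(1-g)$, where $g=\frac1n\sum_jL_j^2$. Here the learnabilities $L_j$ are the diagonal entries of $M$ in an eigenbasis of $\Sigma$ \cite{SDKD}. See \cite{HMRT} for proofs in random matrix models and \cite{Mallinar} for the resulting taxonomy of overfitting. Since $\omega_n\ge g$, inequality \eqref{eq:lower} turns this prediction, with the true learnabilities, into a lower bound for every kernel. Holzm\"uller \cite{Holz} proved $\E v\ge n/(p+1-n)$ for nondegenerate features in dimension $p\ge n$, also by exchangeability. In that setting $\omega_n\ge n/p$, so for $p>n$ inequality \eqref{eq:lower} recovers his bound up to a constant. Unlike his bound, it remains informative when $p=\infty$.

Two tools come from elsewhere. The fixed point of \eqref{eq:tyler} is a regularized form of Tyler's scatter estimator \cite{Tyler} and of Forster's radial isotropic position \cite{Forster}. An equation of the same type appears in the variational approximation to learning curves of Malzahn and Opper \cite{MO}. Lemma \ref{lem:overlap} is a bulk analogue of Wielandt's inequality \cite{HJ}, which bounds the largest principal cosine in terms of the condition number.

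Finally, we note the limits of the results. They concern the noise term, and a rescaling changes the hypothesis space and hence the bias. Neither the rescaling nor the vanishing ridge can be removed from Corollary \ref{cor:benign}(i), as the examples in Appendix \ref{app:examples} indicate: the unscaled exact interpolant can fail for either of two reasons while $\omega_n\to0$. We also give no upper bound matching \eqref{eq:lower} when $\omega_n$ is close to one.

\section{Conclusions}\label{sec:conc}

For any kernel and any distribution, one number measures both the cost of nearly interpolating noise and the conditioning of the bulk of the kernel matrix, each after the best rescaling. This number is the overlap between the spans of two independent samples, and it can be estimated without labels. It is small exactly when most features split into a low dimensional part and a remainder with widely spread direction. The same number bounds the variance of the minimum norm interpolant from below, and forces a peak in the test error as it approaches one.

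\appendix

\section{$\cv$ Stability of the Minimum Norm Solution}\label{app:exact}

We prove Theorem \ref{thm:exact}. The sample has $n+1$ points, and $M$ remains the mean projection for $n$ points.

\subsection{Upper bounds}

\emph{Part (a).} The first inequality holds because $\lambda\nor\An\le1$. For the second, split the indices into fixed sets $T,T'$ whose sizes differ by at most one. Then $|T|,|T'|\le n$ and $|T||T'|\ge n^2/4$. From $\An(\Kn+\lambda\In)=\In$ we get
\[
\An_{TT}^{-1}\An_{TT'}=-\Kn_{TT'}(\Kn_{T'T'}+\lambda\In)^{-1},
\]
and the same with $T$ and $T'$ exchanged. Let $F_T$ have columns $\Phi(x_i)$, $i\in T$, and let $P_T$ project onto its range. Put $H_T=F_T(F_T^*F_T+\lambda\In)^{-1}F_T^*$, so that $0\preceq H_T\preceq P_T$. Then
\[
\frac{\nor{\An_{TT'}}_F^2}{\nor\An^2}\le\tr\big(\An_{TT}^{-1}\An_{TT'}\An_{T'T'}^{-1}\An_{T'T}\big)=\tr(H_TH_{T'})\le\tr(P_TP_{T'}).
\]
Enlarging the two halves to independent samples of size $n$ shows that $\E\tr(P_TP_{T'})\le\tr M^2\le n\omega_n$. By exchangeability, $\E[\An_{12}^2/\nor\An^2]\le4\omega_n/n$. Summing over the $n$ off-diagonal entries of the first row proves (a).

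\medskip\noindent\emph{Upper bound in (c).} Suppose that $s_{k+1}(\Kn)\le Ls_{n+1}(\Kn)$. Then $\An\succeq(\nor\An/L)(\In-\Pi)$, where $\Pi$ projects onto $k$ leading eigenvectors of $\Kn$. At most $2k$ diagonal entries of $\Pi$ exceed $1/2$. At every other index $\An_{ii}\ge\nor\An/(2L)$, and hence $v_i\le4L^2(\An_{ii}/\nor\An)^2v_i$. Average over $i$, bound $\min\{1,v_i\}$ by one in the remaining cases, and apply (a).

\subsection{Lower bounds}

\emph{Lower bound in (c).} Taking $r=1$ and $\lambda=0$ in \eqref{eq:cost} gives $\E\min\{1,v\}\ge\stat_{n+1}(1/2)$. Now use Theorem \ref{thm:main} and \eqref{eq:doubling}.

\medskip\noindent\emph{First bound in (b).} For independent samples $S,S'$ of size $n$, let $Y=\Kn_{S'S}\Kn_{SS}^{-1}$ and $Y'=\Kn_{SS'}\Kn_{S'S'}^{-1}$. Each row of $Y$ or $Y'$ lists the interpolation weights at an independent test point, so $\E\nor Y_F^2=\E\nor{Y'}_F^2=n\,\E v$. On the other hand,
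\[
\tr(PP')=\tr(YY')\le\tfrac12\big(\nor Y_F^2+\nor{Y'}_F^2\big).
\]
Taking expectations gives $\omega_n\le\E v$.

\medskip\noindent\emph{Second bound in (b).} Let $P_-\preceq P\preceq P_+$ project onto the spans of the last $n-1$ features, the last $n$ features, and all $n+1$ features. Let $u_i$ be a unit vector in the range of $P_+$ that is orthogonal to $\Phi(x_j)$ for every $j\ne i$. The basis dual to the features has Gram matrix $\An$, so $\scal{u_i}{u_j}^2=\An_{ij}^2/(\An_{ii}\An_{jj})$. Put $\rho=|\scal{u_1}{u_2}|$ and $h=\E\rho^2$. The inequality of arithmetic and geometric means and exchangeability give
\begin{equation}\label{eq:h}
nh\le\E v .
\end{equation}

For $i=1,2$, let $w_i$ be the normalization of $(I-P_-)\Phi(x_i)$. The vectors $u_1,u_2,w_1,w_2$ lie in one plane, with $u_1\perp w_2$ and $u_2\perp w_1$. Hence $|\scal{w_1}{w_2}|=\rho$ and $\scal{u_1}{w_1}^2=1-\rho^2$. So $u_1\otimes u_1-w_1\otimes w_1$ has eigenvalues $\pm\rho$ on that plane. Since $0\preceq M\preceq I$, we obtain $\scal{u_1}{Mu_1}\le\scal{w_1}{Mw_1}+\rho$, and therefore
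\begin{equation}\label{eq:one}
1\le\E\scal{u_1}{(I-M)u_1}+\E\scal{w_1}{Mw_1}+\sqrt h .
\end{equation}

Put $a^2=\E\nor{P_+(I-M)P_+}_F^2$ and $b^2=\E\nor{(I-P_-)M(I-P_-)}_F^2$. The operator $\frac1{n+1}\sum_iu_i\otimes u_i$ is supported on the range of $P_+$, and its mean squared Hilbert--Schmidt norm is $(1+nh)/(n+1)$. By exchangeability and Cauchy--Schwarz, the first term in \eqref{eq:one} is at most $a\sqrt{(1+nh)/n}$.

Given $x_3,\dots,x_{n+1}$, the vectors $w_1,w_2$ are i.i.d. So the conditional mean of $w_1\otimes w_1$ has mean squared Hilbert--Schmidt norm $h$. It is supported on the range of $I-P_-$, and thus the second term in \eqref{eq:one} is at most $b\sqrt h$. One more use of Cauchy--Schwarz gives
\begin{equation}\label{eq:two}
n\le(a^2+b^2+1)(1+3nh).
\end{equation}

It remains to bound $a^2+b^2$. Let $0\preceq Y\preceq I$, let $\Pi$ be a projection, and let $e$ be a unit vector orthogonal to its range. Put $s=\scal e{Ye}$. Adding $e\otimes e$ to $\Pi$ increases $\nor{\Pi Y\Pi}_F^2$ by
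\[
2\nor{\Pi Ye}^2+s^2\le2\nor{Ye}^2-s^2\le2s-s^2\le1 .
\]
Apply this to $P\preceq P_+$ with $Y=I-M$, and to $I-P\preceq I-P_-$ with $Y=M$. The operators $P(I-M)P$ and $-(I-P)M(I-P)$ are the diagonal blocks of $P-M$, so
\[
a^2+b^2\le2+\E\nor{P-M}_F^2=2+\tr M-\tr M^2=2+n(1-\omega_n).
\]
With \eqref{eq:h} and \eqref{eq:two}, this yields $1+3\,\E v\ge1/(1-\omega_n+3/n)$. Multiply by $\omega_n$ and use $\omega_n\le\min\{1,\E v\}$ to obtain \eqref{eq:lower}. \qed

\section{Homogeneous Kernels and Two Examples}\label{app:examples}

\paragraph{Proof of Remark \ref{rem:hom}.}
Let $G=\tau(\Sigma+\tau I)^{-1}$. By homogeneity $\scal\Phi{G\Phi}$ is almost surely constant, so it equals its mean $\tr(G\Sigma)=n\tau$. Hence $\psi=G^{1/2}\Phi/\sqrt{n\tau}$ is almost surely a unit vector, and $n\,\E\,\psi\otimes\psi=\Sigma(\Sigma+\tau I)^{-1}=I-G$. This is a balanced pair with $\gamma=\gamma_n$. Inequalities \eqref{eq:step1} and \eqref{eq:step2} give $\gamma_n\le4\omega_n$ and $\omega_n\le96\beta_n\le96\cdot76\,\gamma_n$.

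The subspace $U$ of Step 2 is a sum of eigenspaces of $\Sigma$. So $\nor{Q_U\Phi}$ and $\nor{Q_U\psi}$ are almost surely constant, and the rescaling used in Lemma \ref{lem:suff} is constant too. A constant rescaling can be absorbed into $\lambda$. \qed

\paragraph{A single close pair.}
Let $x=(a,s)$ be uniform on $\{1,\dots,n^2\}\times\{\pm1\}$, and let $\Phi(x)=(e_a,s)\in\R^{n^2}\times\R$. Taking $U$ to be the last coordinate axis gives $\beta_n\le2/n$. Consider the event that exactly one pair $i,j$ of the $n$ training points shares a value of $a$, that this pair has opposite signs, and that the test point has a new value of $a$. Its probability tends to $e^{-1/2}/4$. On this event the kernel matrix is invertible, and the minimum norm interpolant predicts $\pm(y_i-y_j)/2$ at the test point. So $v=1/2$ although $\omega_n=O(1/n)$. One pair of points controls the exact interpolant almost everywhere, and this is the effect that the vanishing ridge removes.

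\paragraph{Unequal scales.}
Let $\Phi=\alpha g$, where $g$ is uniform on the unit sphere of $\R^{n^2}$, and $\alpha$ is independent of $g$ and uniform on $\{1,\delta\}$. Then $M=I/n$ and $\omega_n=1/n$ for every $\delta>0$. Compared with the case $\delta=1$, the interpolation weight of $x_j$ at $x$ is multiplied by $\alpha(x)/\alpha(x_j)$. These weights are almost surely nonzero. So if $\delta=\delta_n\to0$ fast enough, then $v\to\infty$ in probability on the test points with $\alpha=1$. This is the effect that the rescaling removes.

\end{document}
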